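# How Long Must a Certificate Be Wrong? Stochastic Lipschitz Optimization with an Unknown Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider noisy maximization on $[0,1]^d$ when the Lipschitz constant $L$ must be learned during the run. Optimality certificates cannot then be valid at all times. The existing guarantee, validity after the last increase of the estimate of $L$, does not limit how long they are wrong. We measure this duration by the **exposure**, the sum of $1/t$ over rounds $t$ with a false certificate, and characterize its attainable bounds up to an additive constant.

Among algorithms that converge at the known-$L$ rate when their initial guess is right, a bound $\phi(L)$ is attainable at every confidence level if and only if $\sum_k 2^{kd}e^{-\theta\phi(2^k)}<\infty$. Here $\theta=1$ if queries are unrestricted. If cumulative regret must also keep its known-$L$ rate, then $\theta=(1+\alpha)/(2+\alpha)$, where $\alpha<d$ is the near-optimality dimension. By contrast, permanent validity cannot be guaranteed before a time exponential in $L^d$.

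## 1 Introduction

When evaluations are expensive, an optimizer should report what it has established as well as its best point. A certificate does this by naming a region that contains every maximizer and bounding the remaining error.

A known Lipschitz constant makes such reports possible, and their cost is now well understood (Bachoc et al., 2021; de Montbrun and Gerchinovitz, 2024; Zhao, 2026). Without it, a narrow spike can hide between any finite set of queries. Shihab, Akter and Sharma (2026) respond with CGP-Adaptive, a version of their Certificate-Guided Pruning that doubles an estimate of $L$ whenever the data contradict it. Their Theorem 5.1 asserts validity once the last doubling has occurred, without specifying when that happens.

We ask how far a guarantee of this kind can be improved. The last false certificate can come extremely late. Nevertheless, all false certificates together can be confined to about $d\log_2L$ doublings of the budget, over an infinite run. Table 1 places this result among earlier ones.

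**Table 1.** Guarantees on certificates.

| Approach | Needs $L$ | Guarantee |
|---|---|---|
| Certified tree search | yes | always valid |
| AdaLIPO, POO, StroquOOL | no | no certificate |
| CGP-Adaptive | no | valid after an unspecified time |
| This paper | no | exposure $(d/\theta+o(1))\log L$, with a matching lower bound |

We make three contributions. First, we prove a summability condition that every exposure bound must satisfy (Theorem 4.5). Second, we construct Audited Pruning, which attains every bound satisfying it (Theorem 4.4). For example, up to an additive constant and for large $L$,

$$\theta\phi(L)=d\log L+\log\log L+\beta\log\log\log L$$

is attainable exactly when $\beta>1$. With unrestricted queries, the algorithm also has the optimal instance-dependent sample complexity up to logarithmic factors. Third, we show that an efficient algorithm that queries only its active set can be wrong forever (Proposition 4.7).

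## 2 Problem Formulation

Let $\mathcal X=[0,1]^d$ carry the supremum norm. For $f:\mathcal X\to[0,1]$ with maximum $f^*$, write

$$\Delta=f^*-f,\qquad V(\varepsilon)=\mathrm{Vol}\{\Delta\le\varepsilon\},\qquad J_\varepsilon=\int_{\mathcal X}\frac{dx}{(\Delta(x)+\varepsilon)^{d+2}}.$$

**Assumption 2.1 (Unknown Lipschitz constant).** For an unknown integer $k\ge0$, $f$ belongs to the class $\mathcal F_k$ of $2^k$-Lipschitz functions into $[0,1]$. We write $L=2^k$. The initial guess is normalized to $1$, so it is right on $\mathcal F_0$.

**Assumption 2.2 (Noise).** A query $x_t$ returns $f(x_t)$ plus i.i.d. centered $\sigma$-sub-Gaussian noise, with $\sigma>0$ known. Lower bounds use $N(0,\sigma^2)$ noise and allow randomized algorithms.

**Assumption 2.3 (Margin, where invoked).** The function belongs to the class $\mathcal M$ defined by $V(\varepsilon)\le C_0\varepsilon^{d-\alpha}$ for all $\varepsilon>0$. We fix $\alpha\in[0,d)$, put $p=d/(d-\alpha)$, and take $C_0\ge(2p)^d+1$.

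After round $t$, the algorithm reports a certificate consisting of a closed set $A_t$, a point $\hat x_t$ and a number $\xi_t\ge0$. The certificate is:

- *valid* if $A_t$ contains every maximizer and $\Delta\le\xi_t$ on $A_t\cup\{\hat x_t\}$, and *false* otherwise;
- *wholly false* if $\Delta>\xi_t$ everywhere on $A_t\cup\{\hat x_t\}$;
- *$\varepsilon$-sharp* if $\xi_t\le\varepsilon$ and $\Delta\le\varepsilon$ on $A_t\cup\{\hat x_t\}$.

Fix $\delta\in(0,1/16]$ and $\gamma\in[0,1]$, and set

$$\lambda_t=\log(t/\delta),\qquad \rho_t=(\lambda_t/t)^{1/(2+\alpha)},\qquad \theta=1-\frac{\gamma}{2+\alpha}\in[\tfrac12,1].$$

The decreasing sequence $\rho_t$ is the usual known-$L$ rate, corresponding to the sample complexity $\tilde O(\varepsilon^{-(2+\alpha)})$ stated by Shihab et al.

**Definition 2.4 (Efficiency).** Let $W\ge1$. An algorithm is *$W$-efficient* if, for each $f\in\mathcal F_0\cap\mathcal M$, the following holds with probability at least $1-\delta$. At every $t$, the certificate is $W\rho_t$-sharp and

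$$\sum_{s\le t}\Delta(x_s)^\gamma\le Wt\rho_t^\gamma=Wt^\theta\lambda_t^{1-\theta}.\tag{1}$$

For $\gamma=0$, condition (1) is vacuous. For $\gamma=1$, it is the cumulative regret rate of zooming (Kleinberg et al., 2008).

**Definition 2.5 (Exposure).** The exposure of a run is

$$\Phi=\sum_{t\ge1}\frac1t\,\mathbf 1\{\text{the certificate at time }t\text{ is false}\}.$$

A sequence $\phi_k\ge0$ is an *exposure bound* if $\mathbb P_f(\Phi\le\phi_k)\ge1-\delta$ for all $k$ and all $f\in\mathcal F_k\cap\mathcal M$.

Being wrong from $t$ to $2t$ contributes about $\log2$. If the certificate is read at an independent time $t\le T$, drawn with probability proportional to $1/t$, it is false with probability at most $\delta+\phi_k/\log T$.

Constants $c,C$ depend on $d$ and $\sigma$. In statements involving $\mathcal M$ they may also depend on $\alpha$ and $C_0$, and in lower bounds on $W$. They never depend on $k,t,\delta$ or $f$.

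## 3 Algorithm: Audited Pruning

The algorithm interleaves *pruners*, which trust a guess of $L$, with *auditors*, which revisit their decisions on finer grids. Its inputs include $\theta$ and positive numbers $a_k$ with $\sum_{k\ge0}a_k\le1$. A cube of depth $n$ is a closed dyadic cube of side $2^{-n}$, and $c_Q$ denotes the center of $Q$.

**Pruners.** Pruner $r\ge0$ works through levels $j=0,1,\dots$. At level $j$ it holds a family $\mathcal Q_{r,j}$ of cubes of depth $r+j+4$, starting with all cubes of depth $r+4$. Put

$$\Lambda_{r,j}=\lceil\log(1/\delta)\rceil+(d+1)(r+j+4),\qquad n_{r,j}=\lceil2\sigma^2\rceil4^j\Lambda_{r,j}.$$

The pruner averages $n_{r,j}$ queries at each center to obtain $\hat\mu_Q$. It keeps the cubes with $\hat\mu_Q\ge\max_{Q'\in\mathcal Q_{r,j}}\hat\mu_{Q'}-3\cdot2^{-j}$. Their union is $K_{r,j}$, and their children form $\mathcal Q_{r,j+1}$.

**Auditors.** Pruner $r$ has an auditor $(r,m,u)$ for each pair of integers $m,u\ge0$. At level $j$, this auditor subdivides every cube of $\mathcal Q_{r,j}$, kept or not, a further $m+u$ times. An *arm* is a pair, in either order, consisting of the center of a resulting cube and the center of one of its children. Pulling an arm means querying both points and subtracting.

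Let $\eta=2^{-j-u-4}$. The auditor selects an arm by median elimination (Lemma A.1), with tolerance $\eta/4$ and failure probability $e^{-\Lambda_{r,j}}$. It verifies that arm with $\lceil64\sigma^2\eta^{-2}(\Lambda_{r,j}+m+u)\rceil$ fresh pulls, and raises an *alarm* if their average is at least $\eta/2$.

There are $2^{d+1+(m+u)d}|\mathcal Q_{r,j}|$ arms. Thus, for an integer $C_1=C_1(d,\sigma)$, the level takes at most

$$C_12^{md+(d+2)u}\,|\mathcal Q_{r,j}|\,n_{r,j}$$

queries. We pad it to exactly this number by repeating a query.

**Schedule.** Define

$$q_{r,m}=\frac1{2(m+2)^2}+\frac18\sum_{h\ge0}2^{-h/2}a_{r+m+h},$$

so that $\sum_mq_{r,m}\le1$. Give each process a weight $\omega$ and a size $M$:

| Process | $\omega$ | $M$ |
|---|---|---|
| Pruner $r$ | $(r+2)^{-3}$ | $2^{rd}$ |
| Auditor $(r,m,u)$ | $(r+2)^{-3}q_{r,m}2^{-u}$ | $C_12^{(r+m)d+(d+2)u}$ |

Its share is $\pi=M(\omega/M)^{1/\theta}\le\omega$, and its $n$th query is *due* at time $n/\pi$. The shares sum to less than one, so at most $t$ queries are due by time $t$. A level counts as *complete* from the due time of its last query.

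> **Algorithm 1: Audited Pruning.** For $t=1,2,\dots$:
>
> 1. Make the outstanding query with the earliest due time, breaking ties in a fixed order.
> 2. For each alarm at a complete level of an auditor $(r,m,u)$, *retire* all pruners with index below $r+m+B\log(m+2)$.
> 3. Let $A_t$ be the intersection of $\mathcal X$ and the sets $K_{r,j}$ over complete levels of unretired pruners. Let $\xi_t$ be the minimum of $1$ and the corresponding numbers $7\cdot2^{-j}$.
> 4. Let $\hat x_t$ be the center maximizing $\hat\mu_Q-2^{-j}$ over complete levels of all pruners, or any point if there are none.

The constant $B=B(d,\sigma)$ is fixed in Appendix A.5. Retirement affects only the report, and all processes keep running.

Let $N_{r,j}$ count the queries of pruner $r$ through level $j$. The pruner completes that level at time $\tau_{r,j}$, and its auditor does so at time $\Gamma_{r,m,u}\tau_{r,j}$, where

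$$\tau_{r,j}=\bigl(2^{rd}(r+2)^3\bigr)^{1/\theta}\frac{N_{r,j}}{2^{rd}},\qquad \Gamma_{r,m,u}=\left(\frac{C_12^{md+(d+3)u}}{q_{r,m}}\right)^{1/\theta}>1.\tag{2}$$

In particular, each family of cubes is available before an auditor needs it.

## 4 Theoretical Analysis

We first show that every mistake leads to an alarm, then bound the total delay, and finally prove that this bound is optimal. Full proofs are in Appendix A.

Fix $f\in\mathcal F_k$. Call level $j$ of pruner $r$ *sound* if $|f(x)-f(c_Q)|\le2^{-j}$ whenever $x\in Q\in\mathcal Q_{r,j}$.

**Lemma 4.1 (Witness).** If level $j$ of pruner $r$ is unsound, there are $m,u\ge0$ with

$$r+m<k,\qquad 2^u\le2\min\{m+u+1,\ k-r-m\}^2,\tag{3}$$

such that auditor $(r,m,u)$ has an arm of mean at least $2^{-j-u-4}$ at level $j$. In particular, all levels of pruners $r\ge k$ are sound.

Call the lexicographically first such auditor the *witness* of the level.

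**Lemma 4.2 (Good event).** There is an event $\mathcal E$ of probability at least $1-\delta$ on which:

1. every pruner estimate at level $j$ has error at most $2^{-j}$;
2. every alarm comes from an auditor with $r+m<k$;
3. the witness of every unsound level raises an alarm at that level.

**Lemma 4.3 (Containment).** On $\mathcal E$, suppose levels $0,\dots,j$ of pruner $r$ are sound. Then

$$\operatorname{argmax}f\subseteq K_{r,j}\subseteq\{\Delta\le7\cdot2^{-j}\},$$

and $\Delta(\hat x_t)\le3\cdot2^{-j}$ for $t\ge\tau_{r,j}$. Moreover, all cubes of $\mathcal Q_{r,j}$ lie in $\{\Delta\le14\cdot2^{-j}\}$.

**Theorem 4.4 (Exposure and sample complexity).** For every $k$ and $f\in\mathcal F_k$, Audited Pruning satisfies the following on $\mathcal E$.

1. The false rounds are covered by at most $k$ intervals, and
$$\Phi\le\frac1\theta\log\frac{2^{kd}}{a_k}+C.$$
2. For every $\varepsilon\in(0,1]$, the certificate is $\varepsilon$-sharp at all times
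$$t\ge(k+2)^C\,2^{kd/\theta}J_\varepsilon\log\frac1{\varepsilon\delta}.$$

The algorithm is also $W$-efficient for some $W=W(d,\sigma,\alpha,C_0)$.

*Proof sketch.* A mistake whose witness has index $m$ lasts about $(md\log2)/\theta$ in logarithmic time. The alarm then advances the trusted index by $m+B\log(m+2)$. The second term pays for the lower-order delays, so the lengths of successive false periods telescope.

Neither numbered statement uses the margin condition. When $\gamma=0$, the algorithm does not need $\alpha$ either.

**Theorem 4.5 (Lower bound).** Every $W$-efficient algorithm has the following properties.

1. Each of its exposure bounds satisfies, for all $n\ge3$,
$$\sum_{k=0}^n2^{kd}e^{-\theta\phi_k}\le C\left(1+\frac n{\log(1/\delta)}\right).\tag{4}$$
2. If $k\ge3$ and $C\log(1/\delta)\le t\le\delta^{\,1-c2^{kd}}$, then for some $f\in\mathcal F_k\cap\mathcal M$ the certificate at time $t$ is wholly false with probability greater than $\delta$.

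*Proof sketch.* By time $t$, the region discarded near time $te^{-\phi_k}$ must have been searched for spikes of slope $2^k$. Regions discarded at different scales are disjoint. Their search costs therefore add, and the total must fit within (1).

The second statement explains why we measure exposure: a guarantee of permanent validity cannot begin before a time exponential in $L^d$. The first gives $\theta\phi_k\ge kd\log2-\log k-C$ for $k\geq 3$ at every fixed $\delta$. For bounds that do not depend on $\delta$, it is exact.

**Corollary 4.6 (Characterization).** For a sequence $\phi_k\ge0$, the following are equivalent.

- There are constants $W,C'$ such that, for every $\delta\in(0,1/16]$, some $W$-efficient algorithm has exposure bound $(\phi_k+C')_k$.
- $Z=\sum_k2^{kd}e^{-\theta\phi_k}$ is finite.

*Proof.* For necessity, let $\delta\to0$ and then $n\to\infty$ in (4). For sufficiency, use $a_k=2^{kd}e^{-\theta\phi_k}/Z$ in Theorem 4.4. ∎

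Keeping the zooming regret rate therefore multiplies the optimal exposure by $(2+\alpha)/(1+\alpha)$. Never revisiting pruned points, as in the query rule of CGP-Adaptive, is far more costly.

**Proposition 4.7 (Querying only the active set).** Suppose a $W$-efficient algorithm always chooses $x_{t+1}\in A_t$. There is $s_0\le C\log(1/\delta)$ with the following property. For each $k\ge3$, some $f\in\mathcal F_k\cap\mathcal M$ makes every certificate from time $s_0$ onward wholly false, with probability at least $1-\delta-s_02^{(4-k)d}$.

## 5 Related Work

Bachoc et al. (2021) describe the cost of noiseless certification by an integral of the gap function, and de Montbrun and Gerchinovitz (2024) extend the upper bound to noise. Both point out that always-valid certificates are incompatible with an unknown constant. Zhao (2026) proves a noisy lower bound of order $L^dJ_\varepsilon\log(1/\delta)$ when the true slope is at most a fixed fraction of $L$. This is the benchmark for Theorem 4.4(2) at $\theta=1$. The idea of certificates that become valid as $L$ is learned comes from Shihab et al. (2026).

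Adaptation without certificates is well studied. AdaLIPO estimates $L$ through forced exploration (Malherbe and Vayatis, 2017). POO runs several smoothness guesses in parallel (Grill et al., 2015), and StroquOOL spreads its budget across depths (Bartlett et al., 2019). Locatelli and Carpentier (2018), Hadiji (2019) and Krishnamurthy et al. (2019) show that low cumulative regret on smooth instances limits adaptation to rough ones. That mechanism underlies our factor $1/\theta$.

In nonparametric statistics, the obstruction to adaptive confidence statements (Low, 1997) has been addressed by restricting the function class (Giné and Nickl, 2010; Bull, 2012) or weakening coverage (Genovese and Wasserman, 2008). Allowing a limited amount of error over an infinite run is closer to Cover (1973).

Several of our tools are standard. Time sharing with summable weights goes back to Levin (1973), and median elimination is due to Even-Dar et al. (2006). The lower bound uses the change of measure of Kaufmann et al. (2016), with cone alternatives as in Magureanu et al. (2014) and Zhao (2026).

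## 6 Conclusion

With an unknown Lipschitz constant, the optimal exposure is $(d/\theta+o(1))\log L$, and one series decides exactly which bounds are attainable.

**Limitations.** The exact characterization concerns bounds uniform in $\delta$. At a single fixed $\delta$, our bounds differ by $O(\log\log L)$. Condition (1) is imposed and proved only when the initial guess is right. We have not optimized the power of $\log L$ in the sample complexity or the dependence on $d$. Finally, small exposure does not make a data-dependent stopping rule valid.

## References

- Bachoc, Cesari and Gerchinovitz (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.
- Bartlett, Gabillon and Valko (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. arXiv:1810.00997.
- Bull (2012). Honest adaptive confidence bands and self-similar functions. arXiv:1110.4985.
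- Cover (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.*
- de Montbrun and Gerchinovitz (2024). Certified multi-fidelity zeroth-order optimization. arXiv:2308.00978.
- Even-Dar, Mannor and Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Genovese and Wasserman (2008). Adaptive confidence bands. *Ann. Statist.*
- Giné and Nickl (2010). Confidence bands in density estimation. *Ann. Statist.*
- Grill, Valko and Munos (2015). Black-box optimization of noisy functions with unknown smoothness. *NeurIPS*.
- Hadiji (2019). Polynomial cost of adaptation for X-armed bandits. arXiv:1905.10221.
- Kaufmann, Cappé and Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Kleinberg, Slivkins and Upfal (2008). Multi-armed bandits in metric spaces. *STOC*.
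- Krishnamurthy, Langford, Slivkins and Zhang (2019). Contextual bandits with continuous actions: smoothing, zooming, and adapting. arXiv:1902.01520.
- Levin (1973). Universal sequential search problems. *Probl. Inf. Transm.*
- Locatelli and Carpentier (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.
- Low (1997). On nonparametric confidence intervals. *Ann. Statist.*
- Magureanu, Combes and Proutiere (2014). Lipschitz bandits: regret lower bounds and optimal algorithms. *COLT*.
- Malherbe and Vayatis (2017). Global optimization of Lipschitz functions. *ICML*.
- Shihab, Akter and Sharma (2026). Certificate-guided pruning for stochastic Lipschitz optimization. arXiv:2601.20231.
- Zhao (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

## Appendix A: Proofs

### A.1 Median Elimination

We include the argument of Even-Dar et al. in the sub-Gaussian form that we need.

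**Lemma A.1.** Suppose $N$ arms have independent $\sqrt2\sigma$-sub-Gaussian pulls. Let $0<\zeta\le1$ and $\Lambda\ge1$. With at most $CN\zeta^{-2}\Lambda$ pulls, one can select an arm whose mean is within $\zeta$ of the best, with probability at least $1-e^{-\Lambda}$.

*Proof.* In stage $l\ge1$, put $\zeta_l=(\zeta/4)(3/4)^{l-1}$ and $\delta_l=2^{-l}e^{-\Lambda}$. Pull each surviving arm $\lceil16\sigma^2\zeta_l^{-2}\log(3/\delta_l)\rceil$ times. Keep the empirically better half, rounded up, and stop when one arm remains.

Each one-sided error of size $\zeta_l/2$ has probability at most $\delta_l/3$. If the best surviving mean falls by more than $\zeta_l$, then either the best arm was underestimated by $\zeta_l/2$, or at least half the arms were overestimated by that amount. By Markov's inequality, the total probability is at most $\delta_l$. Correctness follows from $\sum\zeta_l=\zeta$ and $\sum\delta_l=e^{-\Lambda}$.

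Stage $l$ has at most $2^{2-l}N$ arms. The total number of pulls is therefore at most $CN\zeta^{-2}\sum_l(8/9)^l(\Lambda+l)$. ∎

### A.2 Proof of Lemma 4.1

*Step 1: A chain of centers.* Choose $x\in Q\in\mathcal Q_{r,j}$ with $|f(x)-f(c_Q)|>2^{-j}$. Let $Q=Q_0\supset Q_1\supset\cdots$ be cubes of consecutive depths containing $x$. Put

$$D=k-r,\qquad g_i=2^j|f(c_{Q_{i+1}})-f(c_{Q_i})|.$$

Continuity gives $\sum_ig_i>1$. The two centers defining $g_i$ are at distance $2^{-r-j-i-6}$, so $g_i\le2^{D-i-6}$. Terms with $i\ge\max(D,0)$ sum to at most $1/32$. Hence $D\ge1$ and $\sum_{i<D}g_i>1/2$.

*Step 2: One large increment.* For $0\le i<D$, define

$$u_i=\min\bigl\{i,\ \lceil2\log_2\min(i+1,D-i)\rceil\bigr\}.$$

Then

$$\sum_{i<D}2^{-u_i}\le\sum_{i<D}\bigl(2^{-i}+(i+1)^{-2}+(D-i)^{-2}\bigr)<8.$$

Some $i<D$ therefore has $g_i\ge2^{-u_i-4}$. Take $u=u_i$ and $m=i-u$. These satisfy (3), and one ordering of $c_{Q_i},c_{Q_{i+1}}$ is the required arm. ∎

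### A.3 Proof of Lemma 4.2

*Step 1: Concentration.* The order in which processes move is deterministic, so their noise streams are independent. For each $(r,j)$, put $b_{r,j}=\delta e^{-r-j-4}$ and consider three failures.

- A pruner estimate has error greater than $2^{-j}$. Conditional on earlier levels, this has probability at most $2^{(r+j+4)d}\cdot2e^{-\Lambda_{r,j}}\le2b_{r,j}$.
- Some auditor's verification average has error at least its $\eta/4$. This has probability at most $\sum_{m,u}2e^{-\Lambda_{r,j}-m-u}\le6b_{r,j}$.
- The level is unsound and median elimination fails for its witness. For fixed $f$ and $k$, the witness is determined by the pruner's stream. This therefore has probability at most $e^{-\Lambda_{r,j}}\le b_{r,j}$.

Let $\mathcal E$ be the event that no failure occurs. Since $9\sum_{r,j}b_{r,j}<\delta$, it has the required probability, and item 1 holds on it.

*Step 2: Alarms.* On $\mathcal E$, an alarm identifies two points whose values differ by more than $\eta/4=2^{-j-u-6}$. Their distance is $2^{-r-j-m-u-6}$, so $2^k>2^{r+m}$. This proves item 2.

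A witness selects an arm of mean at least $3\eta/4$. Its verification average then exceeds $\eta/2$, which proves item 3. ∎

### A.4 Proof of Lemma 4.3

We use induction on $j$, and write $\epsilon=2^{-j}$. Each maximizer lies in some $Q^*\in\mathcal Q_{r,j}$, by construction if $j=0$ and by induction otherwise. Soundness gives $\hat\mu_{Q^*}\ge f^*-2\epsilon$. Every estimate at this level is at most $f^*+\epsilon$, so $Q^*$ is kept.

Every kept cube has $\hat\mu_Q\ge f^*-5\epsilon$, and hence $f\ge f^*-7\epsilon$ throughout it. Each score compared in line 4 of Algorithm 1 is a lower bound on the value at its center. Thus, once the level is complete, $f(\hat x_t)\ge\hat\mu_{Q^*}-\epsilon\ge f^*-3\epsilon$.

The last assertion follows from the containment at level $j-1$, or from $\Delta\le1$ when $j=0$. ∎

### A.5 Proof of Theorem 4.4

Work on $\mathcal E$ and put $\kappa=d\log2$.

*Step 1: Two bounds on a delay.* For a witness $(r,m,u)$, let $\ell=\theta(1+\log\Gamma_{r,m,u})$. By (2),

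$$\ell\le\kappa m+(d+3)u\log2+\log(1/q_{r,m})+C.$$

The first term of the minimum in (3) gives $2^u\le2(m+1)^2(u+1)^2$, and hence $u\le C\log(m+2)$. Also $q_{r,m}\ge(m+2)^{-2}/2$. We can therefore fix $B=B(d,\sigma)>0$ such that

$$\ell\le\kappa\bigl(m+B\log(m+2)\bigr).\tag{5}$$

This choice is not circular, because neither the queries nor the schedule depend on $B$.

Next let $h=k-r-m\ge1$. We have $2^u\le2h^2$ by (3), and $q_{r,m}\ge2^{-h/2}a_k/8$. Since $2(d+3)\log h+(h/2)\log2\le\kappa h+C$, we also obtain

$$\ell\le\kappa(k-r)+\log(1/a_k)+C.\tag{6}$$

*Step 2: Covering the false rounds.* Let $T_r$ be the completion time of the first unsound level of pruner $r$, or $\infty$ if there is none. Only indices $r<k$ can have finite $T_r$.

Set $R_1=0$. Given $R_i$, stop if $T_r=\infty$ for all $r\ge R_i$. Otherwise choose $r_i\ge R_i$ minimizing $T_r$ over that range. Let $(r_i,m_i,u_i)$ be the witness of its first unsound level, with associated values $\Gamma_i$ and $\ell_i$. Set

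$$R_{i+1}=r_i+m_i+B\log(m_i+2).$$

The indices $r_i$ increase strictly, so the construction produces $n\le k$ of them.

Suppose the certificate at time $t$ is false. By Lemma 4.3, some unretired pruner $r$ has $T_r\le t$. Then $R_i\le r<R_{i+1}$ for some $i\le n$, and the choice of $r_i$ gives $T_{r_i}\le T_r\le t$.

At time $\Gamma_iT_{r_i}$, the witness's alarm retires every index below $R_{i+1}$, including $r$. Hence $t<\Gamma_iT_{r_i}$. All false rounds thus lie in

$$\bigcup_{i=1}^n[T_{r_i},\,\Gamma_iT_{r_i}).$$

*Step 3: Telescoping.* If $n=0$, then $\Phi=0$. Otherwise, the $i$th interval contributes at most $1+\log\Gamma_i=\ell_i/\theta$. For $i<n$, inequality (5) gives $\ell_i\le\kappa(r_{i+1}-r_i)$. Using (6) for the last interval,

$$\theta\Phi\le\kappa(r_n-r_1)+\kappa(k-r_n)+\log(1/a_k)+C.$$

Since $r_1\ge0$ and $\theta\ge1/2$, this proves item 1.

*Step 4: Sharpness.* Let $r=k+\lceil B\log(k+2)\rceil$. Every level of this pruner is sound, and Lemma 4.2(2) shows that it is never retired.

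Choose the least $j$ with $7\cdot2^{-j}\le\varepsilon$, so that $2^{-j}>\varepsilon/14$. By Lemma 4.3, the certificate is $\varepsilon$-sharp from time $\tau_{r,j}$ onward, and

$$N_{r,j}\le C2^{rd}\Lambda_{r,j}\sum_{i\le j}2^{i(d+2)}V(14\cdot2^{-i}).$$

For a fixed $x$, every index $i\le j$ with $\Delta(x)\le14\cdot2^{-i}$ satisfies $2^i\le28/(\Delta(x)+\varepsilon)$. Summing the geometric series and integrating over $x$ bounds the displayed sum by $CJ_\varepsilon$.

Finally, $\Lambda_{r,j}\le C(k+2)\log(1/(\varepsilon\delta))$ and $2^{rd}(r+2)^3\le2^{kd}(k+2)^C$. Substitution in (2) proves item 2.

*Step 5: The rate when the guess is right.* Let $f\in\mathcal F_0\cap\mathcal M$. Then

$$J_\varepsilon=(d+2)\int_0^\infty\frac{V(s)\,ds}{(s+\varepsilon)^{d+3}}\le C\varepsilon^{-2-\alpha}.$$

Take $\varepsilon=W\rho_t$. If $\varepsilon\ge1$, sharpness is automatic. Otherwise $\varepsilon\ge1/t$, so the threshold in item 2 is at most $CW^{-2-\alpha}t$. This is at most $t$ for large enough $W$.

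*Step 6: The query cost.* For the same $f$, all levels are sound. Consider pruner $r$ or one of its auditors, with parameters $\omega,M,\pi$. By Lemma 4.3 and the margin condition, its level $j$ contains at most $CM2^{j(2+\alpha)}\Lambda_{r,j}$ queries. Each has gap at most $14\cdot2^{-j}$.

Only levels $j\le1+\log_4t$ can begin within $t$ rounds, and for them $\Lambda_{r,j}\le C(r+1)\lambda_t$. Put $Y=M(r+1)\lambda_t$, and suppose the process makes $N\ge1$ queries in these rounds. Split its levels according to whether $2^{-j}\le z$, where $z=(Y/N)^{1/(2+\alpha)}$. Its contribution to the sum in (1) is at most

$$C\bigl(Nz^\gamma+Yz^{\gamma-2-\alpha}\bigr)\le CN^\theta Y^{1-\theta}.$$

Pruner $0$ has share $8^{-1/\theta}\ge1/64$. The first $t$ queries of the whole algorithm are therefore due by time $64t$, which gives $N\le64\pi t$. Since $\pi^\theta M^{1-\theta}=\omega$, the contribution is at most $C(r+1)\omega\,t^\theta\lambda_t^{1-\theta}$.

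The sum of $(r+1)\omega$ over all processes is at most $3\sum_r(r+1)(r+2)^{-3}<\infty$. This proves (1) for large enough $W$. ∎

### A.6 Proof of Theorem 4.5

*Step 1: Hard instances.* Define

$$\Delta_0(x)=\frac{\|x\|^p}{2p},\qquad f_0=\frac12-\Delta_0.$$

This function is $1/2$-Lipschitz, and $\mathrm{Vol}\{\Delta_0\le\varepsilon\}\le(2p\varepsilon)^{d-\alpha}$. Hence $f_0\in\mathcal F_0\cap\mathcal M$.

For $j\ge1$, put $S_j=(2^{-j-1},2^{-j})^d$ and $H_j=2^{-jp}$. The cubes $S_j$ are disjoint. With $c_1=2^{-p}/(2p)$,

$$c_1H_j<\Delta_0\le H_j/2\quad\text{on }S_j.$$

For $k\ge3$, the cube $S_j$ contains at least

$$\lfloor2^{k-3-j}/H_j\rfloor^d\ge2^{(k-4)d}H_j^{-\alpha}\tag{7}$$

disjoint open balls $U_z$ of radius $2^{1-k}H_j$. Here we used $H_j\le2^{-j}$ and $2^{-jd}=H_j^{d-\alpha}$. For each center $z$, define

$$f_z(x)=\max\bigl\{f_0(x),\ \tfrac12+H_j-2^k\|x-z\|\bigr\}.$$

Then $f_z\in\mathcal F_k$. The cone minus $f_0$ is at most $\frac32H_j-(2^k-\frac12)\|x-z\|$. Thus $f_z=f_0$ outside $U_z$, and $0\le f_z-f_0\le2H_j$ everywhere.

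The $\varepsilon$-optimal set of $f_z$ lies in $\{\Delta_0\le\varepsilon\}\cup\{\|x-z\|\le2^{-k}\varepsilon\}$. Its volume is at most $(2p\varepsilon)^{d-\alpha}+\min(1,\varepsilon^d)$, so $f_z\in\mathcal M$.

*Step 2: A window inequality.* Take $s_0=\lceil C\log(1/\delta)\rceil$, with $C$ large enough that $W\rho_{s_0}\le c_1H_1$. Fix a time $t$, a finite set $I$ of integers $k\ge3$, and integers $s_k\in[s_0,t]$ for $k\in I$. Assume:

> (H) For each $k\in I$ and $f\in\mathcal F_k\cap\mathcal M$, the probability that the certificate is wholly false throughout $[s_k,t]$ is at most $\delta$.

We prove in Steps 3 and 4 that (H) implies

$$\sum_{k\in I}2^{kd}(s_k/t)^\theta\le\frac{C\lambda_t}{\log(1/\delta)}.\tag{8}$$

*Step 3: Change of measure.* Let $G_t$ be the event that the conditions of Definition 2.4, evaluated with $\Delta_0$, hold through time $t$. It is an event of the algorithm's history, and $\mathbb P_{f_0}(G_t)\ge1-\delta$.

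For $k\in I$, let $j=j(k)\ge1$ be the largest integer with $W\rho_{s_k}\le c_1H_j$. By maximality, $H_j\le C\rho_{s_k}$.

On $G_t$, for each $s\in[s_k,t]$, the set $A_s\cup\{\hat x_s\}$ misses $S_j$ and $\xi_s<H_j$. Under any alternative $f_z$ built from $(j,k)$, every point outside $S_j$ has gap at least $H_j$. All these certificates are then wholly false, so (H) gives $\mathbb P_{f_z}(G_t)\le\delta$.

Stop the run after $t$ queries, or earlier if the next query would make $\sum_s\Delta_0(x_s)^\gamma$ exceed $Wt\rho_t^\gamma$. With the internal randomness included in the history, this is a bounded stopping time. The event $G_t$ is determined by the stopped history.

Let $N(U)$ count the queries in a set $U$ before stopping. The chain rule for relative entropy and data processing give

$$\frac{2H_j^2}{\sigma^2}\,\mathbb E_{f_0}N(U_z)\ge\mathrm{kl}\bigl(\mathbb P_{f_0}(G_t),\mathbb P_{f_z}(G_t)\bigr)\ge(1-\delta)\log\frac1\delta-\log2\ge\frac12\log\frac1\delta,$$

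where $\mathrm{kl}$ is binary relative entropy. Summing over the balls in (7),

$$\mathbb E_{f_0}N(S_j)\ge c\,2^{kd}H_j^{-2-\alpha}\log(1/\delta).\tag{9}$$

*Step 4: Adding the costs.* For each $j$ that occurs, apply (9) to the largest $k\in I$ with $j(k)=j$. The sum of $2^{kd}$ over all such $k$ is at most twice its largest term.

Each query in $S_j$ costs at least $(c_1H_j)^\gamma$, and the total cost before stopping is at most $Wt^\theta\lambda_t^{1-\theta}$. Since the $S_j$ are disjoint,

$$\log(1/\delta)\sum_{k\in I}2^{kd}H_{j(k)}^{\gamma-2-\alpha}\le Ct^\theta\lambda_t^{1-\theta}.$$

Moreover,

$$H_{j(k)}^{\gamma-2-\alpha}\ge c\rho_{s_k}^{-(2+\alpha)\theta}=c(s_k/\lambda_{s_k})^\theta\ge c(s_k/\lambda_t)^\theta.$$

Together these inequalities prove (8).

*Step 5: Proof of item 1.* Take

$$I=\{3\le k\le n:\phi_k\le4dn\},\qquad t=\lceil s_0e^{4dn}\rceil,\qquad s_k=\lfloor te^{-\phi_k}\rfloor.$$

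For $k\in I$, we have $s_0\le s_k\le t$ and $\sum_{s=s_k}^t1/s>\log(t/s_k)\ge\phi_k$. The exposure bound therefore implies (H).

Since $s_k/t\ge e^{-\phi_k}/2$ and $\lambda_t\le C(n+\log(1/\delta))$, inequality (8) bounds the terms of (4) indexed by $I$. The terms with $k\le2$ total at most $3\cdot4^d$. The remaining terms total at most $n2^{nd}e^{-2dn}\le1$, because $\theta\ge1/2$. This proves (4).

*Step 6: Proof of item 2.* If the conclusion failed, (H) would hold with $I=\{k\}$ and $s_k=t$. Then (8) would give $2^{kd}\le C\lambda_t/\log(1/\delta)$. The stated upper limit on $t$ means that $\lambda_t\le c2^{kd}\log(1/\delta)$. These inequalities contradict each other when $c$ is small enough. ∎

### A.7 Proof of Proposition 4.7

Use $s_0$ and the alternatives with $j=1$ from Appendix A.6. Under $f_0$, with probability at least $1-\delta$, every certificate from time $s_0$ onward avoids $S_1$ and has $\xi_t<H_1$. On this event, no query after round $s_0$ enters $S_1$.

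The balls in (7) are disjoint. Some $U_z$ is therefore hit during the first $s_0$ rounds with probability at most $s_02^{(4-k)d}$ under $f_0$.

Couple the runs on $f_0$ and $f_z$ using the same noise and internal randomness. With probability at least $1-\delta-s_02^{(4-k)d}$, the event above holds and $U_z$ is never queried, so the runs coincide forever. Every certificate from time $s_0$ onward is then wholly false for $f_z$. ∎
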